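\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ts}{\theta^\ast}
\newcommand{\lo}{\ell^{\mathrm{opt}}}
\newcommand{\Jce}{J^{\mathrm{ce}}}
\newcommand{\s}{\mathrm{s}}
\newcommand{\Pf}{P_{\mathrm{f}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Certainty equivalence in adaptive economic MPC for contractive systems:
optimal guarantees and exact conditions for self-optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

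\begin{abstract}
We determine when adaptive economic model predictive control (MPC) can guarantee the optimal average cost of the true plant, and what can be guaranteed otherwise. We consider linearly parametrized, open-loop contractive systems with input constraints, deterministic controllers, and worst-case disturbances measured by their average power. The asymptotic guarantees of any controller are matched, for all plants simultaneously, by a controller that uses the data only through a least-mean-square (LMS) estimate. The match is exact as the disturbance level tends to zero, and otherwise holds up to a constant factor in this level and a term linear in it. For controllers that are optimal without disturbances, we obtain a formula for the best limiting guarantee, and a necessary and sufficient condition for it to equal the true optimum. For linear systems with a strictly dissipative convex linear-quadratic cost, certainty-equivalent economic MPC with LMS adaptation attains this guarantee without any excitation. In this class, it is therefore self-optimizing whenever any controller is.
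\end{abstract}

\section{Introduction}
Economic model predictive control (MPC) selects both the operating point of a plant and the way to reach it by minimizing a predicted cost~\cite{angeli,amrit}. If the model is uncertain, the simplest remedy is certainty equivalence: estimate the parameters online and treat the estimate as correct. However, a wrong model can predict perfectly at the operating point that it recommends. Adaptation then stops, although the plant could be operated at a lower cost. This raises two questions. When does certainty equivalence reach the optimum of the true plant? And when it does not, can a more elaborate controller give a better robust guarantee? This paper answers both questions for open-loop contractive systems and deterministic controllers.

\subsection*{Related work}
\emph{Adaptive economic MPC:}
Our starting point is the scheme of Degner et al.~\cite{degner}, which combines certainty-equivalent economic MPC for stable linear systems with the least-mean-square (LMS) filter of~\cite{lorenzen}. Its cost over $T$ steps exceeds that of the origin by at most $O(\sqrt T+\bar wT)$, where $\bar w$ is the disturbance level. Parameter-dependent optimal steady-states are left open there. The extension~\cite{degner2} treats nonlinear systems, hard constraints and optimized setpoints, but its benchmark is a steady-state of the \emph{estimated} model. Guarantees relative to the true optimal setpoint are given in~\cite{koehler} for tracking costs with a feasible target. Modifier adaptation~\cite{marchetti} recovers optimality for economic costs, but needs estimates of the plant gradients.

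\emph{Self-tuning control:}
It is classical that certainty equivalence can settle at a wrong model that is indistinguishable from the plant in closed loop~\cite{borkar,lin,polderman}. Remedies include cost-biased estimation~\cite{kumar} and dual control~\cite{heirung}. Related identifiability conditions characterize the success of greedy bandit algorithms~\cite{slivkins} and the regret rates of stochastic linear-quadratic control~\cite{liu}. These works consider stochastic noise. We show that, under worst-case disturbances, the classical obstruction applies to every deterministic controller.

\emph{Estimation and decision making:}
Our analysis borrows three ideas from learning theory. Trading cost against squared prediction error, with an online estimator as the only link to the data, is the principle behind the decision-estimation coefficient~\cite{dec}. Explaining the data of one model by another is the standard route to lower bounds~\cite{graves}, and is used for corrupted bandits in~\cite{bogunovic}. The log-determinant term in one of our schemes is adapted from~\cite{logdet}. In contrast to minimax bounds over a model class, our results hold plant by plant and are exact in the limit of small disturbances.

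\subsection*{Contribution}
We consider linearly parametrized contractive systems with input constraints and without hard state constraints. Controllers are deterministic, and disturbances are measured by their average power. For nonlinear dynamics and Lipschitz costs, we show:
\begin{itemize}
\item Every controller is matched by one whose input depends only on time and an LMS estimate. Nothing is lost as the disturbance level tends to zero. Otherwise, the loss is a constant factor in this level and a term linear in it (Theorem~\ref{thm:sep}).
\item Among the controllers that are optimal without disturbances, one scheme is best in this sense for all plants at once (Theorem~\ref{thm:best}). This yields a necessary and sufficient condition for the existence of a self-optimizing controller (Corollary~\ref{cor:exist}).
\end{itemize}
For the linear-quadratic problem of~\cite{degner}, under an additional strict dissipativity assumption, we show:
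\begin{itemize}
\item The same guarantee, together with a transient bound, is attained by the scheme of~\cite{degner} with a re-centered terminal cost (Theorem~\ref{thm:trans}). It solves one convex quadratic program per step, uses no excitation, and is self-optimizing if and only if some controller is (Theorem~\ref{thm:equiv}).
\item With one input, self-optimization is possible if and only if the optimal input vanishes for no parameter or for all parameters. With several inputs, an unstructured uncertain input matrix, a positive definite input weight and the origin in the interior of the input set, it is possible if and only if the optimal input is independent of the parameter (Theorem~\ref{thm:inputs}).
\end{itemize}
Finally, we show that the exponent of the $\sqrt T$ term in~\cite{degner} cannot be reduced.

\subsection*{Outline and Notation}
Section~\ref{sec:setup} states the problem and Section~\ref{sec:approach} introduces the control schemes. Section~\ref{sec:theory} contains the analysis, and Section~\ref{sec:examples} gives two examples.

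The Euclidean and spectral norms are $\|\cdot\|$. For a symmetric matrix $S$, we write $\|x\|_S^2=x^\top Sx$, even if $S$ is indefinite. The $j$-th entry of $x$ is $[x]_j$, $\Pi_\Theta$ is the Euclidean projection onto $\Theta$, and $z=(x,u)$. The letter $C$ denotes positive constants that may change from line to line. They depend only on the model class, the cost, the constraint sets and the design parameters $\mu,N,\Pf$ introduced below.

\section{Problem setup}\label{sec:setup}
We study the system
\begin{equation}\label{eq:sys}
x_{k+1}=f(z_k,\ts)+w_k,\qquad f(z,\theta)=f_0(z)+D(z)\theta,
\end{equation}
with measured state $x_k\in\Z\subset\R^n$, input $u_k\in\U\subset\R^m$ and unknown constant parameter $\ts\in\Theta\subset\R^d$. The sets $\Z,\U,\Theta$ are known, nonempty and compact, and $\Theta$ is convex. The economic stage cost is $\ell(z)$. As in~\cite{degner}, $\Z$ is a conservative bound on the state and not a constraint to be enforced.

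\begin{assumption}[Contractive system]\label{as:stable}
The functions $f_0,D,\ell$ are Lipschitz on $\Z\times\U$, and $f$ maps $\Z\times\U\times\Theta$ into $\Z$. There are $P\succ0$ and $\rho\in(0,1)$ such that
\[
\|f(x,u,\theta)-f(x',u,\theta)\|_P\le\rho\|x-x'\|_P\qquad\forall x,x'\in\Z,\ u\in\U,\ \theta\in\Theta.
\]
\end{assumption}
Assumption~\ref{as:stable} holds throughout the paper. The \emph{linear-quadratic case} is the setting of~\cite{degner}:
\begin{equation}\label{eq:lq}
\begin{split}
f(z,\theta)&=A(\theta)x+B(\theta)u,\\
\ell(z)&=\|x\|_Q^2+\|u\|_R^2+q^\top x+r^\top u+\|\max\{Hx-h,0\}\|_\Lambda^2.
\end{split}
\end{equation}
Here, $A,B$ are affine in $\theta$, $Q,R\succeq0$, $\Lambda\succ0$ is diagonal, $h\ge0$, $\U$ is a polytope containing $0$, and $A(\theta)^\top PA(\theta)+I\preceq P$ on $\Theta$. Assumption~\ref{as:stable} then holds if $\Z$ is a large enough ball in the norm $\|\cdot\|_P$. The ball can be chosen to contain the trajectories for any given bounds on $x_0$ and $w_k$.

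To define the optimal cost, let $\psi(z)=(\ell(z),D(z)^\top D(z))$. Let $\M(\theta)$ be the closed convex hull of the averages of $\psi$ over all periodic orbits of $x^+=f(z,\theta)$ in $\Z\times\U$. This set is compact. We call $(c,M)\in\M(\theta)$ a \emph{regime}, with cost $c$ and information matrix $M\succeq0$. A regime is \emph{optimal} if its cost equals
\[
\lo(\theta)=\min\{c:(c,M)\in\M(\theta)\}.
\]
By Proposition~\ref{prop:reg} below, this is the optimal long-run average cost of the undisturbed plant $\theta$.

A \emph{controller} $\kappa$ is any sequence of maps $u_k=\kappa_k(x_0,\dots,x_k)\in\U$. A \emph{run} is any state sequence in $\Z$, together with the inputs that $\kappa$ produces. For a plant $\ts$, a run determines the disturbances through~\eqref{eq:sys}, and we write $E_T=\sum_{k<T}\|w_k\|^2$. In the spirit of minimax adaptive control~\cite{rantzer}, we measure performance by
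\begin{equation}\label{eq:J}
J_\kappa(\ts,\gamma)=\sup_{\text{runs}}\ \limsup_{T\to\infty}\frac1T\Big(\sum_{k<T}\ell(z_k)-\gamma E_T\Big),\qquad\gamma>0.
\end{equation}
This function is nonincreasing in $\gamma$, and we denote its limit by $J_\kappa(\ts,\infty)$. On every run with $\limsup_T E_T/T\le\bar w^2$, the asymptotic average cost is at most
\begin{equation}\label{eq:Gamma}
\Gamma_\kappa(\ts,\bar w)=\inf_{\gamma>0}\{J_\kappa(\ts,\gamma)+\gamma\bar w^2\},
\end{equation}
which tends to $J_\kappa(\ts,\infty)$ as $\bar w\to0$. Conversely, suppose that all runs satisfy $\frac1T\sum_{k<T}\ell(z_k)\le g+\beta(E_T/T)+o(1)$, where $\beta$ is continuous and $\beta(0)=0$. Since $\ell$ is bounded, it follows that $J_\kappa(\ts,\infty)\le g$. For example, the proofs in~\cite{degner} give $J_\kappa(\ts,\infty)\le0$.

\begin{definition}[Optimality]
A controller $\kappa$ is \emph{nominally optimal} if $\limsup_T\frac1T\sum_{k<T}\ell(z_k)\le\lo(\ts)$ for every $\ts\in\Theta$ and every run with $w\equiv0$. It is \emph{self-optimizing} if $J_\kappa(\ts,\infty)\le\lo(\ts)$ for every $\ts\in\Theta$.
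\end{definition}
A self-optimizing controller is thus nominally optimal, and its performance degrades continuously with the disturbance power.

\section{Proposed Approach}\label{sec:approach}
We first describe the estimator (Sec.~\ref{sec:lms}) and a multi-step scheme for the general system (Sec.~\ref{sec:multi}). For the linear-quadratic case, we then design a terminal cost (Sec.~\ref{sec:term}) and state the certainty-equivalent scheme (Sec.~\ref{sec:ce}).

\subsection{Parameter adaptation}\label{sec:lms}
Divide time into consecutive blocks with nondecreasing lengths $N_1,N_2,\dots$. The estimate $\hat\theta_k\in\Theta$ is constant on each block, and $\hat\theta_0$ is arbitrary. The prediction error is
\[
e_k=x_{k+1}-f(z_k,\hat\theta_k)=\tilde x_k+w_k,\qquad \tilde x_k=D(z_k)(\ts-\hat\theta_k).
\]
Fix $\mu>0$ with $\mu\|D(z)\|^2\le1$ on $\Z\times\U$. Writing $\hat\theta^{i}$ for the estimate on block $i$, we update
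\begin{equation}\label{eq:lms}
\hat\theta^{i+1}=\Pi_\Theta\Big(\hat\theta^{i}+\frac{\mu}{N_i}\sum_{k\in\text{block }i}D(z_k)^\top e_k\Big).
\end{equation}
For $N_i\equiv1$, this is the filter used in~\cite{degner,lorenzen}. The next result is a block version of the known LMS bound~\cite{hassibi,lorenzen}.

\begin{proposition}[LMS bounds]\label{prop:lms}
If $T=N_1+\dots+N_b$, then
\begin{equation}\label{eq:lmsbound}
\sum_{k<T}\big(\|\tilde x_k\|^2+\|e_k\|^2\big)\le C(N_b+E_T).
\end{equation}
If $N_i\equiv1$, then also $\|\hat\theta_{k+1}-\hat\theta_k\|\le\sqrt\mu\,\|e_k\|$.
\end{proposition}
\begin{proof}
The squared norm of the increment inside the projection is at most $\frac\mu{N_i}\sum\|e_k\|^2$, where the sum is over block $i$. Since the projection is nonexpansive, the second claim follows. Moreover, $a_i=\|\hat\theta^i-\ts\|^2$ satisfies
\[
\frac{N_i}{\mu}(a_{i+1}-a_i)\le\sum\big(\|e_k\|^2-2\tilde x_k^\top e_k\big)=\sum\big(\|w_k\|^2-\|\tilde x_k\|^2\big).
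\]
Summation by parts gives $\sum_{i\le b}N_i(a_i-a_{i+1})\le N_b\operatorname{diam}(\Theta)^2$. Hence, $\sum_{k<T}\|\tilde x_k\|^2\le CN_b+E_T$, and~\eqref{eq:lmsbound} follows from $e_k=\tilde x_k+w_k$.
\end{proof}

\subsection{Multi-step scheme}\label{sec:multi}
For $\mathbf u\in\U^L$, let $\Psi_L(x,\mathbf u,\theta)$ be the average of $\psi$ over the $L$-step prediction of model $\theta$ from $x\in\Z$. These averages approximate the regimes, and vice versa.

\begin{proposition}[Regimes]\label{prop:reg}
For all $\theta,\ts\in\Theta$, the following hold.
\begin{enumerate}
\item[(a)] Every $\Psi_L(x,\mathbf u,\theta)$ lies within $C/L$ of $\M(\theta)$.
\item[(b)] For every $\zeta\in\M(\theta)$ and integer $i\ge1$, there is $\mathbf u\in\U^{i^2}$ such that $\Psi_{i^2}(x,\mathbf u,\theta)$ lies within $C/i$ of $\zeta$ for all $x\in\Z$.
\item[(c)] There is $(c,M)\in\M(\theta)$ with $c\le\lo(\ts)+C\|\theta-\ts\|_M$.
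\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:pert} in the Appendix, changing $x$ changes $\Psi_L(x,\mathbf u,\theta)$ by at most $C/L$.

(a) The $L$-step map defined by $\mathbf u$ is a contraction of $\Z$. Its fixed point generates a periodic orbit, whose average is within $C/L$ of $\Psi_L(x,\mathbf u,\theta)$.

(b) Fix $\bar x\in\Z$ and consider the compact set $\mathcal S=\{\Psi_i(\bar x,\mathbf u,\theta):\mathbf u\in\U^i\}$. A periodic orbit traversed $i$ times splits into pieces of length $i$, so its average is within $C/i$ of the convex hull of $\mathcal S$. The same then holds for $\zeta$. By Carath\'eodory's theorem, $d^2+2$ points of $\mathcal S$ suffice. Rounding their weights to multiples of $1/i$ that sum to one adds an error $C/i$. Concatenating the corresponding $i$ input sequences adds another $C/i$, due to the changed initial states.

(c) Take a periodic orbit of $\ts$ with average cost $c^\ast$. Its input generates a periodic orbit $z_k$ of $\theta$, with average $(c,M)$. The latter is a trajectory of $\ts$ with disturbance $D(z_k)(\theta-\ts)$, whose mean square is $\|\theta-\ts\|_M^2$. Lemma~\ref{lem:pert} with $L\to\infty$ and the Cauchy--Schwarz inequality give $c\le c^\ast+C\|\theta-\ts\|_M$. Let $c^\ast\to\lo(\ts)$ and use compactness of $\M(\theta)$.
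\end{proof}

A \emph{multi-step LMS controller} uses~\eqref{eq:lms} with $N_i=i^2$. At the start of block $i$, in state $x$, it chooses $\mathbf u\in\U^{N_i}$ and applies the whole sequence. We denote its predicted average by $(c_i,M_i)=\Psi_{N_i}(x,\mathbf u,\hat\theta^i)$. Algorithm~\ref{alg:multi} is such a controller. It has a parameter $\varepsilon\in[0,1]$ and uses the objective
\begin{equation}\label{eq:F}
F_i(c,M)=c-\varepsilon_i\log\det(M+\eta_i^2I),\qquad\eta_i=i^{-1/10},\quad\varepsilon_i=\varepsilon+\eta_i.
\end{equation}
For $\varepsilon=0$, the weight of the second term vanishes. Asymptotically, this term only favors informative regimes among the optimal ones. Throughout, ties between minimizers are broken by any fixed rule.

\begin{algorithm}[h]
\caption{Multi-step adaptive economic MPC}\label{alg:multi}
\begin{algorithmic}
\For{$i=1,2,\dots$}
\State Measure the state $x$ and minimize $F_i(\Psi_{i^2}(x,\mathbf u,\hat\theta^i))$ over $\mathbf u\in\U^{i^2}$.
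\State Apply the minimizer for $i^2$ steps, then update the estimate by~\eqref{eq:lms}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Terminal cost design}\label{sec:term}
We now turn to the linear-quadratic case.

\begin{assumption}[Strict dissipativity]\label{as:diss}
The problem is linear-quadratic. For every $\theta\in\Theta$, there is a symmetric matrix $S$ such that
\begin{equation}\label{eq:lmi}
\|x\|_Q^2+\|u\|_R^2+\|x\|_S^2-\|A(\theta)x+B(\theta)u\|_S^2>0\qquad\forall(x,u)\ne0.
\end{equation}
\end{assumption}
If $R\succ0$, a small positive multiple of $P$ satisfies~\eqref{eq:lmi}. In general, the Kalman--Yakubovich--Popov lemma~\cite{kyp} shows that such an $S$ exists if and only if $R+G_\lambda^{\mathsf H}QG_\lambda\succ0$ for all $|\lambda|=1$, where $G_\lambda=(\lambda I-A(\theta))^{-1}B(\theta)$.

Let $G(\theta)=(I-A(\theta))^{-1}B(\theta)$, let $u^\s(\theta)$ minimize $\ell(G(\theta)u,u)$ over $\U$, and put $x^\s=Gu^\s$ and $z^\s=(x^\s,u^\s)$. We omit the argument $\theta$ when it is clear. Define
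\[
p=(I-A)^{-\top}\nabla_x\ell(z^\s),\qquad\nu=\nabla_u\ell(z^\s)+B^\top p.
\]
The vector $\nu$ is the gradient of the steady-state cost at $u^\s$, so
\begin{equation}\label{eq:vi}
\nu^\top(u-u^\s)\ge0\qquad\forall u\in\U.
\end{equation}
As in~\cite{degner}, choose $\Pf\succ0$ with $A(\theta)^\top\Pf A(\theta)-\Pf+\bar Q\preceq0$ on $\Theta$, where $\bar Q=Q+H^\top\Lambda H$. We center the terminal cost at the optimal steady-state of the model:
\[
\ell_{\mathrm f}(x,\theta)=\|x-x^\s\|_{\Pf}^2+p^\top(x-x^\s).
\]
The analysis uses the rotated cost~\cite{angeli,amrit} and the Bregman divergence of $\ell$:
\[
\tilde\ell(z,\theta)=\ell(z)-\ell(z^\s)+p^\top(f(z,\theta)-x),\qquad
\mathcal B(z,y)=\ell(z)-\ell(y)-\nabla\ell(y)^\top(z-y).
\]

\begin{proposition}[Terminal cost]\label{prop:term}
Let Assumption~\ref{as:diss} hold. Then $z^\s$ is unique, and $z^\s,p,\nu$ are Lipschitz in $\theta$. There are $\alpha>0$ and a Lipschitz symmetric matrix $S(\theta)$ such that, for $z\in\Z\times\U$ and $\delta z=(\delta x,\delta u)=z-z^\s$,
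\begin{subequations}
\begin{align}
\tilde\ell(z,\theta)&=\mathcal B(z,z^\s)+\nu^\top\delta u\ \ge0,\label{eq:rot}\\
\tilde\ell(z,\theta)&\ge\alpha\|\delta z\|^2+\|f(z,\theta)-x^\s\|_S^2-\|\delta x\|_S^2,\label{eq:diss}\\
\tilde\ell(x,u^\s,\theta)&\le\|\delta x\|_{\Pf}^2-\|A\delta x\|_{\Pf}^2.\label{eq:dec}
\end{align}
\end{subequations}
Moreover, $\lo(\theta)=\ell(z^\s)$, and $\psi(z^\s)$ is the only optimal regime.
\end{proposition}
\begin{proof}
Condition~\eqref{eq:lmi} is open in $\theta$ and convex in $S$. A partition of unity thus gives a smooth solution $S(\theta)$. By compactness, the left side of~\eqref{eq:lmi} is then at least $\alpha\|z\|^2$ for some $\alpha>0$. Setting $x=Gu$ shows that the steady-state cost is strongly convex in $u$, uniformly in $\theta$. Its gradient is Lipschitz in $\theta$. Hence, $u^\s$ is unique, and adding~\eqref{eq:vi} for two parameters shows that it is Lipschitz. So are $z^\s$, $p$ and $\nu$. Note that $x^\s\in\Z$, since it is the fixed point of $f(\cdot,u^\s,\theta)$.

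The identity in~\eqref{eq:rot} follows from $f(z,\theta)-x=(A-I)\delta x+B\delta u$. Since $\Lambda$ is diagonal,
\[
\|\delta x\|_Q^2+\|\delta u\|_R^2\le\mathcal B(z,z^\s)\le\|\delta x\|_{\bar Q}^2+\|\delta u\|_R^2.
\]
The lower bound and~\eqref{eq:vi} give the inequalities in~\eqref{eq:rot} and~\eqref{eq:diss}. The upper bound gives~\eqref{eq:dec}.

Finally, consider a periodic orbit with average $\zeta=(c,M)$. By~\eqref{eq:diss}, the mean of $\alpha\|\delta z\|^2$ is at most $c-\ell(z^\s)$. Therefore, $\|\zeta-\psi(z^\s)\|^2\le C(c-\ell(z^\s))$. This condition on $\zeta$ is closed and convex, so it holds on all of $\M(\theta)$, which proves the last claim.
\end{proof}

\subsection{Certainty-equivalent scheme}\label{sec:ce}
For any fixed horizon $N\ge1$, Algorithm~\ref{alg:ce} solves
\begin{equation}\label{eq:mpc}
\min_{\mathbf u\in\U^N}\ \sum_{j=0}^{N-1}\ell(\hat x_{j|k},u_{j|k})+\ell_{\mathrm f}(\hat x_{N|k},\hat\theta_k)
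\quad\text{s.t.}\quad\hat x_{0|k}=x_k,\quad\hat x_{j+1|k}=f(\hat x_{j|k},u_{j|k},\hat\theta_k).
\end{equation}
With slack variables for the soft constraints, this is a convex quadratic program that is always feasible. It differs from the one in~\cite{degner} only in the terminal cost.

\begin{algorithm}[h]
\caption{Certainty-equivalent adaptive economic MPC}\label{alg:ce}
\begin{algorithmic}
\For{$k=0,1,\dots$}
\State Compute $z^\s(\hat\theta_k)$ and $p(\hat\theta_k)$, solve~\eqref{eq:mpc}, and apply the first input.
\State Measure $x_{k+1}$ and update the estimate by~\eqref{eq:lms} with $N_i\equiv1$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
We first characterize the achievable asymptotic guarantees for the general system (Sec.~\ref{sec:asym}). We then derive a transient bound for Algorithm~\ref{alg:ce} (Sec.~\ref{sec:trans}), decide when it is self-optimizing (Sec.~\ref{sec:self}), and discuss the results (Sec.~\ref{sec:disc}).

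\subsection{Asymptotic performance}\label{sec:asym}
The following lemma converts a property of the predictions into a closed-loop guarantee.

\begin{lemma}[Predicted and realized cost]\label{lem:transfer}
For any multi-step LMS controller and $T=N_1+\dots+N_b$,
\begin{equation}\label{eq:transfer}
\sum_{k<T}\ell(z_k)\le\sum_{i\le b}N_ic_i+C\sqrt{T(N_b+E_T)},\qquad
\sum_{i\le b}N_i\|\hat\theta^i-\ts\|_{M_i}^2\le C(N_b+E_T).
\end{equation}
Suppose further that, for some $g\in\R$ and $\gamma>0$, every run satisfies $c_i\le g+\gamma\|\hat\theta^i-\ts\|_{M_i}^2+o(1)$ as $i\to\infty$. Then $J(\ts,C\gamma)\le g+C/\gamma$ for this controller.
\end{lemma}
\begin{proof}
Let $\hat z_k$ be the prediction of $z_k$ made at the start of its block. Lemma~\ref{lem:pert}, applied to each block, and Proposition~\ref{prop:lms} give $\sum_{k<T}\|z_k-\hat z_k\|^2\le C(N_b+E_T)$. The first bound follows from Lipschitz continuity of $\ell$ and the Cauchy--Schwarz inequality. The second follows from
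$\|D(\hat z_k)(\ts-\hat\theta_k)\|\le\|\tilde x_k\|+C\|z_k-\hat z_k\|$.

Since $N_b=O(T^{2/3})$ and $\sqrt{TE_T}\le T/\gamma+\gamma E_T$, the hypothesis and~\eqref{eq:transfer} give
\[
\sum_{k<T}\ell(z_k)\le T(g+C/\gamma)+C\gamma E_T+o(T).
\]
An incomplete last block adds $o(T)$ to the cost and cannot decrease $E_T$. Hence, this bound holds for all $T$.
\end{proof}

\begin{theorem}[Sufficiency of the LMS estimate]\label{thm:sep}
For every controller $\kappa$, there are regimes $(c(\theta),M(\theta))\in\M(\theta)$, $\theta\in\Theta$, and a multi-step LMS controller $\kappa'$ such that, for all $\ts\in\Theta$ and $\gamma>0$,
\begin{equation}\label{eq:sep}
J_{\kappa'}(\ts,C\gamma)-\frac C\gamma\ \le\ \sup_{\theta\in\Theta}\big\{c(\theta)-\gamma\|\theta-\ts\|_{M(\theta)}^2\big\}\ \le\ J_\kappa(\ts,\gamma).
\end{equation}
The input of $\kappa'$ depends only on $k$ and $\hat\theta_k$, and $C$ does not depend on $\kappa$. If $\kappa$ is nominally optimal, then all these regimes are optimal.
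\end{theorem}
\begin{proof}
\textit{Lower bound for $\kappa$:} For each $\theta$, run $\kappa$ on the undisturbed plant $\theta$ from some initial state. Let $(c(\theta),M(\theta))$ be a limit point of $\frac1T\sum_{k<T}\psi(z_k)$. It is a regime by Proposition~\ref{prop:reg}(a), and an optimal one if $\kappa$ is nominally optimal. For any other plant $\ts$, the same run has the disturbance $w_k=D(z_k)(\theta-\ts)$. Along the chosen subsequence, $E_T/T\to\|\theta-\ts\|^2_{M(\theta)}$. This proves the right inequality.

\textit{Construction of $\kappa'$:} On block $i$, apply the input sequence that Proposition~\ref{prop:reg}(b) provides for the regime $(c(\hat\theta^i),M(\hat\theta^i))$. Let $g$ be the supremum in~\eqref{eq:sep}. Then
\[
c_i\le g+\gamma\|\hat\theta^i-\ts\|_{M_i}^2+C(1+\gamma)/i,
\]
and Lemma~\ref{lem:transfer} proves the left inequality.
\end{proof}

In terms of the guarantee~\eqref{eq:Gamma}, Theorem~\ref{thm:sep} implies
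\begin{equation}\label{eq:match}
J_{\kappa'}(\ts,\infty)\le J_\kappa(\ts,\infty),\qquad
\Gamma_{\kappa'}(\ts,\bar w)\le\Gamma_\kappa(\ts,C\bar w)+C\bar w.
\end{equation}
For the second bound with $\bar w>0$, apply~\eqref{eq:sep} with $\gamma+1/\bar w$ in place of $\gamma$ and use monotonicity of $J_\kappa$.

Next, we show that a single scheme matches all nominally optimal controllers. Define
\begin{align}
\I(\theta,\ts)&=\max\big\{\|\theta-\ts\|_M^2:(\lo(\theta),M)\in\M(\theta)\big\},\notag\\
\Jce(\ts,\gamma)&=\sup_{\theta\in\Theta}\big\{\lo(\theta)-\gamma\,\I(\theta,\ts)\big\},\qquad\gamma\ge0.\label{eq:Jce}
\end{align}
The number $\I(\theta,\ts)$ is the largest mean-square difference between the predictions of the two models that can be observed while operating optimally for $\theta$.

\begin{theorem}[Optimal asymptotic guarantee]\label{thm:best}
The following hold for all $\ts\in\Theta$ and $\gamma>0$.
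\begin{enumerate}
\item[(a)] Every nominally optimal controller satisfies $J_\kappa(\ts,\gamma)\ge\Jce(\ts,\gamma)$.
\item[(b)] Algorithm~\ref{alg:multi} with $\varepsilon=0$ satisfies
\begin{equation}\label{eq:attain}
J(\ts,C\gamma)\le\Jce(\ts,\gamma)+C/\gamma.
\end{equation}
Its asymptotic average cost is at most $\lo(\ts)$ on every run with $\sup_TE_T<\infty$. In particular, it is nominally optimal.
\item[(c)] Algorithm~\ref{alg:multi} with $\varepsilon\in(0,1]$ satisfies $J(\ts,C/\varepsilon)\le\lo(\ts)+C\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:sep}, since optimal regimes satisfy $\|\theta-\ts\|_{M(\theta)}^2\le\I(\theta,\ts)$. For the other parts, we derive an optimality condition and apply it to two different regimes.

\textit{Optimality condition:} Fix a block $i$ and write $\zeta_i=(c_i,M_i)$, $\eta=\eta_i$ and $v=\hat\theta^i-\ts$. Let $\zeta'=(c',M')\in\M(\hat\theta^i)$ and $t\in(0,1]$. By Proposition~\ref{prop:reg}(a),(b) and convexity of $\M(\hat\theta^i)$, the point $\zeta_i+t(\zeta'-\zeta_i)$ is within $C/i=C\eta^{10}$ of the predicted average of some feasible input sequence. On $\{M\succeq0\}$, the function $F_i$ has Lipschitz constant $C\eta^{-2}$, and its gradient has Lipschitz constant $C\eta^{-4}$. Optimality of $\zeta_i$ thus gives
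\[
0\le t\,\langle\nabla F_i(\zeta_i),\zeta'-\zeta_i\rangle+Ct^2\eta^{-4}+C\eta^8.
\]
With $t=\eta^5$, the inner product is at least $-C\eta$. Put $\tau=\tr((M_i+\eta^2I)^{-1}M')\ge0$. The inner product is at most $c'-c_i-\varepsilon_i\tau+\varepsilon_id$. Moreover, $M'\preceq\tau(M_i+\eta^2I)$. Since $\eta\le\varepsilon_i$, we obtain
\begin{equation}\label{eq:foc}
c_i+\varepsilon_i\tau\le c'+C\varepsilon_i,\qquad\|v\|_{M'}^2\le\tau\big(\|v\|_{M_i}^2+C\eta^2\big).
\end{equation}

\textit{Comparison with the optimum of the model:} Let $\varepsilon=0$, and let $\zeta'$ be an optimal regime that attains $\I(\hat\theta^i,\ts)$. Proposition~\ref{prop:reg}(a) gives $c_i\ge c'-C/i^2$. Hence,~\eqref{eq:foc} implies $\tau\le C$, and
\[
c_i\le\lo(\hat\theta^i)+C\eta\le\Jce(\ts,\gamma)+\gamma\|v\|_{M'}^2+C\eta\le\Jce(\ts,\gamma)+C\gamma\|v\|_{M_i}^2+o(1).
\]
Lemma~\ref{lem:transfer} yields~\eqref{eq:attain}.

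\textit{Comparison with the optimum of the plant:} Now take $\zeta'$ from Proposition~\ref{prop:reg}(c). By~\eqref{eq:foc} and Young's inequality,
\begin{equation}\label{eq:true}
c_i\le\lo(\ts)+C\varepsilon_i-\varepsilon_i\tau+C\sqrt{\tau(\|v\|_{M_i}^2+C\eta^2)}
\le\lo(\ts)+C\varepsilon_i+\frac C{\varepsilon_i}\|v\|_{M_i}^2.
\end{equation}
For $\varepsilon>0$, Lemma~\ref{lem:transfer} gives (c). For $\varepsilon=0$, the bounds~\eqref{eq:transfer} and~\eqref{eq:true} give, at the end of block $b$,
\[
\sum_{k<T}\ell(z_k)\le T\lo(\ts)+C\sum_{i\le b}N_i\eta_i+C\frac{N_b+E_T}{\eta_b}+C\sqrt{T(N_b+E_T)}.
\]
Here $T\ge b^3/3$ and $N_b/\eta_b=b^{2.1}$. For bounded $E_T$, the last three terms are $o(T)$, as is the cost of an incomplete block. This completes (b).
\end{proof}

\begin{corollary}[Existence of self-optimizing controllers]\label{cor:exist}
For every $\ts\in\Theta$,
\begin{equation}\label{eq:value}
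\min_{\kappa\text{ nominally optimal}}J_\kappa(\ts,\infty)=\Jce(\ts,\infty)=\lim_{\sigma\downarrow0}\ \sup\{\lo(\theta):\theta\in\Theta,\ \I(\theta,\ts)\le\sigma\},
\end{equation}
and Algorithm~\ref{alg:multi} with $\varepsilon=0$ attains the minimum for all $\ts$ simultaneously. A self-optimizing controller exists if and only if the right side equals $\lo(\ts)$ for every $\ts\in\Theta$.
\end{corollary}
\begin{proof}
Let $\gamma\to\infty$ in Theorem~\ref{thm:best}(a),(b) to obtain the first equality. Denote the supremum in~\eqref{eq:value} by $\phi(\sigma)$. Then
\[
\phi(\sigma)-\gamma\sigma\le\Jce(\ts,\gamma)\le\max\Big\{\phi(\sigma),\ \max_{\Z\times\U}\ell-\gamma\sigma\Big\},
\]
which gives the second equality. The last claim follows because $\phi(\sigma)\ge\lo(\ts)$ and self-optimizing controllers are nominally optimal.
\end{proof}

\subsection{Transient performance bound}\label{sec:trans}
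Under Assumption~\ref{as:diss}, Proposition~\ref{prop:term} gives
\begin{equation}\label{eq:Ilq}
\I(\theta,\ts)=\|D(z^\s(\theta))(\ts-\theta)\|^2=\big\|(I-A(\ts))\big(G(\ts)-G(\theta)\big)u^\s(\theta)\big\|^2.
\end{equation}
We now show that plain certainty equivalence attains~\eqref{eq:attain}, with a fixed horizon and without an information term.

\begin{theorem}[Transient performance bound]\label{thm:trans}
Let Assumption~\ref{as:diss} hold. For all $\hat\theta_0,\ts\in\Theta$, $T\ge1$ and $\gamma\ge0$, every run of Algorithm~\ref{alg:ce} satisfies
\begin{equation}\label{eq:trans}
\sum_{k<T}\ell(z_k)\le T\Jce(\ts,\gamma)+C\gamma(1+E_T)+C\sqrt{T(1+E_T)}.
\end{equation}
Consequently, Algorithm~\ref{alg:ce} satisfies~\eqref{eq:attain}, and it can take the role of $\kappa'$ in~\eqref{eq:match} for every nominally optimal controller $\kappa$.
\end{theorem}
\begin{proof}
The main step is to bound the deviation $\delta z_k=(\delta x_k,\delta u_k)=z_k-z^\s(\hat\theta_k)$ in mean square by the prediction error.

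\textit{Rotated problem:} Up to terms that do not depend on $\mathbf u$, the objective of~\eqref{eq:mpc} equals
\[
\sum_{j<N}\tilde\ell(\hat z_{j|k},\hat\theta_k)+\|\hat x_{N|k}-x^\s(\hat\theta_k)\|_{\Pf}^2.
\]
Let $W_k$ be its minimum, and let $\delta z_{j|k}$ be the deviations of the optimal prediction from $z^\s(\hat\theta_k)$. Using the constant input $u^\s$, together with~\eqref{eq:rot} and~\eqref{eq:dec}, we get
\[
\|\delta x_{N|k}\|_{\Pf}^2\le W_k\le\|\delta x_k\|_{\Pf}^2.
\]
Summing~\eqref{eq:diss} along the optimal prediction therefore gives
\begin{equation}\label{eq:pred}
\sum_{j<N}\|\delta z_{j|k}\|^2+\|\delta x_{N|k}\|^2\le C\|\delta x_k\|^2.
\end{equation}

\textit{Candidate solution:} Shift the optimal inputs by one step and append $u^\s(\hat\theta_k)$. For the initial state $\hat x_{1|k}$ and the parameter $\hat\theta_k$, the rotated cost of this candidate is at most $W_k-\tilde\ell(z_k,\hat\theta_k)$ by~\eqref{eq:dec}. By~\eqref{eq:pred}, all its deviations from the steady-state are at most $C\|\delta z_k\|$.

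\textit{Effect of the prediction error:} Keep these inputs, but replace $(\hat x_{1|k},\hat\theta_k)$ by $(x_{k+1},\hat\theta_{k+1})$. By Propositions~\ref{prop:lms} and~\ref{prop:term}, the predicted states and $z^\s,\nu,S$ change by at most $C\|e_k\|$. Put
\[
\chi_k=\|e_k\|\big(\|\delta z_k\|+\|e_k\|\big).
\]
We claim that each term of the rotated cost increases by at most $C\chi_k$. This is clear for the terminal term. For the stage cost, we use~\eqref{eq:rot}. In
\[
\mathcal B(z,y)=\int_0^1\big(\nabla\ell(y+t(z-y))-\nabla\ell(y)\big)^\top(z-y)\,dt,
\]
both factors are at most $C\|\delta z_k\|$ and change by at most $C\|e_k\|$, because $\nabla\ell$ is Lipschitz. For the linear term, let primes denote values at $\hat\theta_{k+1}$. Then
\[
\nu'^\top(u-u^{\s\prime})-\nu^\top(u-u^\s)=-\nu^\top(u^{\s\prime}-u^\s)+(\nu'-\nu)^\top(u-u^{\s\prime})\le C\chi_k,
\]
since the first summand is nonpositive by~\eqref{eq:vi}. This proves the claim, and hence
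\begin{equation}\label{eq:W}
W_{k+1}\le W_k-\tilde\ell(z_k,\hat\theta_k)+C\chi_k.
\end{equation}
In the same way, the storage $Y_k=\|\delta x_k\|^2_{S(\hat\theta_k)}$ satisfies
\[
Y_{k+1}\le\|\delta x_{1|k}\|_{S(\hat\theta_k)}^2+C\chi_k\overset{\eqref{eq:diss}}{\le}Y_k+\tilde\ell(z_k,\hat\theta_k)-\alpha\|\delta z_k\|^2+C\chi_k.
\]
Adding~\eqref{eq:W} and using Young's inequality yields
\[
W_{k+1}+Y_{k+1}\le W_k+Y_k-\tfrac\alpha2\|\delta z_k\|^2+C\|e_k\|^2.
\]

\textit{Combination with the LMS bounds:} Since $W_k$ and $Y_k$ are uniformly bounded, summation and Proposition~\ref{prop:lms} give $\sum_{k<T}\|\delta z_k\|^2\le C(1+E_T)$. Furthermore, $\ell(z_k)\le\lo(\hat\theta_k)+C\|\delta z_k\|$, and~\eqref{eq:Ilq} gives $\I(\hat\theta_k,\ts)\le2\|\tilde x_k\|^2+C\|\delta z_k\|^2$. Therefore,
\begin{equation}\label{eq:two}
\sum_{k<T}\big(\ell(z_k)-\lo(\hat\theta_k)\big)\le C\sqrt{T(1+E_T)},\qquad\sum_{k<T}\I(\hat\theta_k,\ts)\le C(1+E_T).
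\end{equation}
By~\eqref{eq:Jce}, $\lo(\hat\theta_k)\le\Jce(\ts,\gamma)+\gamma\I(\hat\theta_k,\ts)$, which proves~\eqref{eq:trans}. The remaining claims follow from $\sqrt{TE_T}\le T/\gamma+\gamma E_T$ and Theorem~\ref{thm:best}(a).
\end{proof}

\subsection{Self-optimization}\label{sec:self}
Under Assumption~\ref{as:diss}, we call $\theta$ \emph{self-confirming} for $\ts$ if $z^\s(\theta)$ is also a steady-state of the plant $\ts$. Equivalently, $\I(\theta,\ts)=0$. Since $\I$ and $\lo$ are continuous,~\eqref{eq:value} becomes
\begin{equation}\label{eq:sce}
\Jce(\ts,\infty)=\max\{\lo(\theta):\theta\text{ is self-confirming for }\ts\}.
\end{equation}

\begin{theorem}[Exact condition]\label{thm:equiv}
Let Assumption~\ref{as:diss} hold. The following are equivalent.
\begin{enumerate}
\item[(i)] For all $\theta,\ts\in\Theta$, if $\theta$ is self-confirming for $\ts$, then $z^\s(\theta)=z^\s(\ts)$.
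\item[(ii)] Algorithm~\ref{alg:ce} is self-optimizing for every $\hat\theta_0\in\Theta$.
\item[(iii)] Algorithm~\ref{alg:ce} is nominally optimal for every $\hat\theta_0\in\Theta$.
\item[(iv)] Some controller is self-optimizing.
\item[(v)] Some controller has asymptotic average cost at most $\lo(\ts)$ for every $\ts\in\Theta$ and every run with $E_T/T\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:trans} and~\eqref{eq:sce} show that (i) implies (ii). By definition, (ii) implies (iii) and (iv), and (iv) implies (v). It remains to show that (iii) and (v) fail if (i) does. Let $\theta$ be self-confirming for $\ts$ with $z^\s(\theta)\ne z^\s(\ts)$. Uniqueness of the optimal steady-state gives $\lo(\theta)>\lo(\ts)$.

Start Algorithm~\ref{alg:ce} on the undisturbed plant $\ts$ with $\hat\theta_0=\theta$ and $x_0=x^\s(\theta)$. By~\eqref{eq:pred}, it applies $u^\s(\theta)$. The state stays at $x^\s(\theta)$ and the prediction error is zero. The cost thus equals $\lo(\theta)$ at all times, and (iii) fails.

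Suppose that a controller satisfies (v), and run it on the undisturbed plant $\theta$. Summing~\eqref{eq:diss} gives
\[
\alpha\sum_{k<T}\|z_k-z^\s(\theta)\|^2\le\mathcal R_T+C,\qquad\mathcal R_T=\sum_{k<T}\big(\ell(z_k)-\lo(\theta)\big).
\]
Together with (v), this shows $\mathcal R_T/T\to0$. For the plant $\ts$, the same run has the disturbance $w_k=(D(z_k)-D(z^\s(\theta)))(\theta-\ts)$. Hence,
\begin{equation}\label{eq:fool}
E_T\le C(\mathcal R_T+C)=o(T).
\end{equation}
The average cost of the run tends to $\lo(\theta)>\lo(\ts)$, which contradicts (v).
\end{proof}

Condition (i) depends sharply on the number of inputs. We call the input matrix \emph{unstructured} if, for every $\theta$ in the relative interior of $\Theta$ and every sufficiently small $\Delta\in\R^{n\times m}$, the pair $(A(\theta),B(\theta)+\Delta)$ belongs to the model class.

\begin{theorem}[One input and several inputs]\label{thm:inputs}
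Let Assumption~\ref{as:diss} hold.
\begin{enumerate}
\item[(a)] Let $m=1$. A self-optimizing controller exists if and only if $u^\s$ vanishes nowhere or everywhere on $\Theta$. In that case, every run of Algorithm~\ref{alg:ce} satisfies
\begin{equation}\label{eq:single}
\sum_{k<T}\big(\ell(z_k)-\lo(\ts)\big)\le C\sqrt{T(1+E_T)}\qquad\forall T\ge1.
\end{equation}
\item[(b)] Let $m\ge2$, $R\succ0$, $0\in\operatorname{int}\U$, and let the input matrix be unstructured. A self-optimizing controller exists if and only if $u^\s$ is constant on $\Theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $u^\s(\theta)=0$, then $z^\s(\theta)=0$ and $\theta$ is self-confirming for every plant. Condition (i) then requires $u^\s\equiv0$. If $u^\s\equiv0$, then $\lo$ is constant and~\eqref{eq:trans} with $\gamma=0$ gives~\eqref{eq:single}.

Suppose that $u^\s$ vanishes nowhere. Then $|u^\s|$ is bounded away from zero, and~\eqref{eq:Ilq} gives $\|G(\theta)-G(\ts)\|\le C\sqrt{\I(\theta,\ts)}$. Hence,
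\begin{equation}\label{eq:lip}
\lo(\theta)\le\ell\big(G(\theta)u^\s(\ts),u^\s(\ts)\big)\le\lo(\ts)+C\sqrt{\I(\theta,\ts)}.
\end{equation}
Now~\eqref{eq:two} and the Cauchy--Schwarz inequality give~\eqref{eq:single}. In both cases,~\eqref{eq:single} implies that Algorithm~\ref{alg:ce} is self-optimizing.

(b) If $u^\s$ is constant, then (i) holds, since a steady-state of a given plant is determined by its input. Conversely, assume (i) and let $\theta$ lie in the relative interior of $\Theta$. If $p=0$, then $\nu=2Ru^\s+r$. By~\eqref{eq:vi}, $u^\s$ is then the unique minimizer of $\|u\|_R^2+r^\top u$ on $\U$.

If $p\ne0$, we claim that $u^\s$ is a vertex of $\U$. Otherwise, there is $v\notin\operatorname{span}\{u^\s\}$ with $u^\s\pm v\in\U$. For an interior point, this follows from $m\ge2$. For a boundary point, take $v$ along the smallest face containing $u^\s$. This direction is not parallel to $u^\s$, because $0\in\operatorname{int}\U$. By~\eqref{eq:vi}, $\nu^\top v=0$.

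Choose a small $\Delta$ with $\Delta u^\s=0$ and $p^\top\Delta v\ne0$, and let $\ts$ correspond to $(A(\theta),B(\theta)+\Delta)$. Then $\theta$ is self-confirming for $\ts$. At $u^\s(\theta)$, the derivative of the steady-state cost of $\ts$ in the direction $v$ is $\nu^\top v+p^\top\Delta v\ne0$. Thus $u^\s(\theta)$ is not optimal for $\ts$, contradicting (i).

It follows that $u^\s$ takes finitely many values on the relative interior of $\Theta$. This set is connected and dense in $\Theta$, so the continuous function $u^\s$ is constant.
\end{proof}

\subsection{Discussion}\label{sec:disc}
\emph{Relation to existing bounds:} The bound~\eqref{eq:single} has the form of the transient bound in~\cite{degner}, with the origin replaced by the optimum of the true plant. In the setting of Theorem~\ref{thm:inputs}(b), no deterministic controller admits such a bound in terms of the realized energy $E_T$, unless the optimal input is known in advance. In particular, the estimated optimum that serves as a benchmark in~\cite{degner2} cannot in general be replaced by the true one. For $\gamma=0$, the bound~\eqref{eq:trans} recovers the type of guarantee in~\cite{degner}, since $\lo\le0$.

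\emph{The value of excitation:} Vanishing excitation helps against finite-energy disturbances, as Theorem~\ref{thm:best}(b) shows. However, it cannot improve on~\eqref{eq:sce}. The first inequality in~\eqref{eq:fool} holds for any controller: the energy needed to hold the plant at a self-confirming operating point is bounded in terms of the nominal excess cost. To improve on~\eqref{eq:sce}, a controller must accept a persistent nominal loss. If this loss is at most $\varepsilon$ per step and $\theta$ is self-confirming for $\ts$, the same run shows
\[
J_\kappa(\ts,\gamma)\ge\lo(\theta)-C\gamma\varepsilon.
\]
Thus, when condition (i) fails, the order $1/\varepsilon$ of the gain in Theorem~\ref{thm:best}(c) is necessary. If a disturbance level $\bar w\in(0,1]$ is known, choosing $\varepsilon=\bar w$ guarantees the average cost $\lo(\ts)+C\bar w$, also for nonlinear systems and nonconvex costs.

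\emph{Limitations:} The lower bounds use disturbances that have small power but need not be small at every instant. They do not cover settings with a known small pointwise bound, nor randomized controllers facing disturbances that are independent of the random choices. Algorithm~\ref{alg:multi} solves nonconvex problems of growing size, and its purpose is to establish what is achievable. Algorithm~\ref{alg:ce} is the practical scheme, but our analysis of it requires Assumption~\ref{as:diss}.

\section{Examples}\label{sec:examples}
\subsubsection*{One and two heat sources}
The building example of~\cite{degner} has one input, $R=0$, and a cost that penalizes the room temperature. The transfer function from the input to this temperature has a single zero, which lies in $(0,1)$. Hence, Assumption~\ref{as:diss} holds. The steady-state cost has slope $r\ne0$ at the interior point $u=0$, so $u^\s$ vanishes nowhere. Algorithm~\ref{alg:ce} therefore satisfies~\eqref{eq:single} for this problem.

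In contrast, consider two sources with unknown efficiencies:
\[
x_{k+1}=(\ts)^\top u_k+w_k,\qquad\ell=\tfrac12\|u\|^2-x,\qquad\U=[-4,4]^2,\qquad\Theta=[1,3]^2.
\]
Here $u^\s(\theta)=\theta$ and $\lo(\theta)=-\|\theta\|^2/2$. For $\ts=(3,1)$, the self-confirming parameters $\theta=(a,b)$ satisfy $a^2+b^2=3a+b$. That is, $b=\frac12+\sqrt{\frac14+3a-a^2}$ with $a\in[1,3]$. Along this arc, $\|\theta\|^2=3a+b$ is concave in $a$, with end values $5$ and $10$. By~\eqref{eq:sce},
\[
\lo(\ts)=-5,\qquad\Jce(\ts,\infty)=-5/2.
\]
As the disturbance power tends to zero, Algorithm~\ref{alg:ce} guarantees half of the optimal profit. No nominally optimal controller guarantees more.

\subsubsection*{Sharpness of the transient exponent}
Let $n\ge3$ be odd and consider the undisturbed chain
\[
[x^+]_1=\theta u,\qquad[x^+]_{j+1}=\theta[x]_j\quad(1\le j<n),\qquad\ell=\tfrac12u^2-[x]_n,
\]
with $\U=[-1,1]$, $\Theta=[-\frac12,\frac12]$, $\ts=-\frac12$, $x_0=0$ and horizon $N>n$. The first predicted input does not affect the terminal state, and the stage cost is linear in $x$. Hence, both Algorithm~\ref{alg:ce} and the original scheme of~\cite{degner} apply $u_k=\hat\theta_k^{\,n}$. Setting $u_k=0$ for $k<0$, the LMS update before projection is
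\[
\hat\theta_{k+1}=\hat\theta_k-\mu\big(\hat\theta_k+\tfrac12\big)\sum_{j=0}^{n-1}4^{-j}u_{k-j}^2.
\]
If the estimate has at most halved in each previous step, the decrement lies in $[0,C\hat\theta_k^{2n}]$. For a small $\hat\theta_0>0$, induction therefore gives $\hat\theta_k/2\le\hat\theta_{k+1}\le\hat\theta_k$ for all $k$, and the projection is inactive. It follows that $\hat\theta_k^{-(2n-1)}$ grows by at most $C$ per step. Since $\ell(z_k)\ge2^{-n}u_{k-n}\ge0$, there is $c_0>0$ such that
\[
\sum_{k<T}\ell(z_k)\ge c_0T^{(n-1)/(2n-1)}\qquad\text{for all large }T.
\]
The exponent tends to $1/2$ as $n\to\infty$. Thus, the term $\sqrt T$ in the transient bound of~\cite{degner} cannot be replaced by a fixed smaller power of $T$, even without disturbances.

\section{Conclusion}
For linearly parametrized contractive systems under worst-case disturbances of small power, an LMS estimate suffices to match the asymptotic economic guarantees of any deterministic controller. This led to a formula for the best limiting guarantee of nominally optimal controllers and to an exact condition for self-optimization. In the strictly dissipative linear-quadratic case, certainty-equivalent economic MPC attains this guarantee without excitation. Hard state constraints, open-loop unstable systems and sharp constants at a fixed disturbance level remain to be treated.

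\section*{Appendix}
\begin{lemma}[Perturbed trajectories]\label{lem:pert}
Let $x_{k+1}=f(x_k,u_k,\theta)+e_k$ and $x'_{k+1}=f(x'_k,u_k,\theta)$ be trajectories in $\Z$, with $u_k\in\U$ and $\theta\in\Theta$. For $a\in\{1,2\}$ and all $L\ge1$,
\[
\sum_{k<L}\|x_k-x'_k\|^a\le C\|x_0-x'_0\|^a+C\sum_{k<L}\|e_k\|^a.
\]
\end{lemma}
\begin{proof}
By Assumption~\ref{as:stable}, $y_k=\|x_k-x_k'\|_P$ satisfies $y_{k+1}\le\rho y_k+\|e_k\|_P$. Convexity of $y\mapsto y^a$ gives
\[
y_{k+1}^a\le\rho\,y_k^a+(1-\rho)^{1-a}\|e_k\|_P^a.
\]
Summing over $k<L$ and using the equivalence of norms proves the claim.
\end{proof}
\end{document}
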